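# A SHORT PROOF OF THE ORACLE INEQUALITIES FOR SPARSE ADDITIVE QUANTILE REGRESSION IN REPRODUCING KERNEL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

This paper gives an elementary proof of the fast oracle inequality of Lv, Lin, Lian and Huang for sparse additive quantile regression with a two-fold penalty. One deviation bound on a ball of fixed radius controls both the quantile loss and the empirical norms in the penalty, and convexity does the rest. The deviation bound is proved from first principles, without Talagrand's concentration inequality, entropy estimates, weighted empirical processes or peeling. The argument also shows that the spectral assumption, the sup-norm assumption and the restrictions on the dimension can be dropped, and that a logarithmic factor can be removed from the rate.

*Keywords and phrases:* quantile regression, additive models, oracle inequality, convexity, reproducing kernel Hilbert space.

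## 1. Introduction

Sparse additive models allow a few covariates, out of very many, to act nonlinearly on a response. They are commonly fitted with two penalties on each component, an empirical norm for selection and a reproducing kernel Hilbert space (RKHS) norm for smoothness. For least squares and other smooth losses, the theory of such estimators is developed in [14, 11, 17, 18, 19, 7].

When the errors are heteroscedastic or heavy-tailed, quantile regression [10] is a natural alternative. Its sparse linear version was analyzed in [2], and an additive version based on series expansions in [9]. Lv, Lin, Lian and Huang [13] treated sparse additive quantile regression (SAQR) directly in an RKHS. Their main result, Theorem 2, bounds the excess risk and the estimation error at the fast rate. (We follow the numbering of the manuscript version of [13].)

The proof in [13] combines several substantial tools with symmetrization and contraction:

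- a weighted empirical process inequality from the supplement of [18];
- a comparison of empirical and population norms from [11];
- two applications of Bousquet's form [3] of Talagrand's inequality;
- dyadic peeling in two parameters;
- a separate lemma, proved in a supplement, that places the estimator in a restricted set.

We know of no other proof. The results cited above for smooth losses do not cover the quantile loss. The general theorem of [5] on regularized risk minimization covers Lipschitz losses, but it assumes a sub-Gaussian class and a nonrandom penalty.

In this paper we prove the theorem without any of the five listed ingredients. The main observation is that, after a change of inner product, each coordinate contributes only the norm of one sum of bounded Hilbert space vectors. A short induction bounds its exponential moment. This gives a deviation inequality for an arbitrary Lipschitz transform on one ball of the population penalty. Applied to a truncated square, the inequality compares the empirical and population penalties. Applied to the loss, it controls the risk. If the estimator lay outside the ball, the segment joining it to the truth would cross the boundary, and the basic inequality at the crossing point would give a contradiction.

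Several devices are borrowed. Localization by convexity is used by van de Geer [20] and in [5]. Symmetrization and contraction under an exponential are used for linear quantile regression in [2]. Contraction is the usual route to empirical norms [1, 11], balls matched to the two-fold penalty appear in [19], and the modified inner product is standard in kernel ridge regression [4]. The sources of the two probabilistic lemmas are given with their proofs. Our contribution is to arrange these ideas into a proof that needs no external theorem of empirical process theory.

Section 2 describes the model, Section 3 states the slow and fast oracle inequalities, and Section 4 contains all the proofs.

## 2. Model and Notation

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $z=(x,y)\in\mathbb R^d\times\mathbb R$, with law $\mathbb P$ and empirical measure $\mathbb P_n$. For a fixed $\tau\in(0,1)$, the SAQR model is

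$$y_i=\mu_\tau+\sum_{j\in S}f_j^*(x_{ij})+\epsilon_i,\qquad \mathbb P(\epsilon_i\le0\mid x_i)=\tau. \tag{2.1}$$

The active set $S\subseteq\{1,\dots,d\}$ has cardinality $s$, and $s\ge1$ as is implicit in [13]. We put $f_j^*=0$ for $j\notin S$.

The $j$th component belongs to a nonzero separable RKHS $\mathcal H_j$ whose kernel is measurable and bounded by one. For $g\in\mathcal H_j$, we write $\|g\|_K$ for the RKHS norm, so that $\|g\|_\infty\le\|g\|_K$. Regarding $g$ as a function of the $j$th covariate, we write $\|g\|_q$ for its $L^q(\mathbb P)$ norm and $\|g\|_n$ for its $L^2(\mathbb P_n)$ norm.

An additive function $f=\sum_jf_j$ is always taken together with its components. We call $(\mu,f)$ *feasible* if $|\mu|\le1$ and $\|f_j\|_K\le1$ for all $j$. As in [13], the pair $(\mu_\tau,f^*)$ is assumed feasible.

The quantile loss $\rho_\tau(t)=t(\tau-I_{\{t\le0\}})$ is convex and 1-Lipschitz. The empirical and population risks are

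$$\mathcal E_n(\mu,f)=\mathbb P_n\rho_\tau(y-\mu-f(x)),\qquad \mathcal E(\mu,f)=\mathbb P\rho_\tau(y-\mu-f(x)).$$

A difference of risks means the expectation of the difference of the losses. That difference is bounded, so no moment condition on the errors is needed.

## 3. The Penalized Estimator and Main Results

The estimator $(\hat\mu,\hat f)$ is any minimizer, over feasible pairs, of

$$\mathcal L(\mu,f)=\mathcal E_n(\mu,f)+\lambda\sum_{j=1}^d\|f_j\|_n+\lambda^2\sum_{j=1}^d\|f_j\|_K,\qquad \lambda=\sqrt\zeta\,\gamma_n. \tag{3.1}$$

To define $\gamma_n$, let $\sigma_1,\dots,\sigma_n$ be independent Rademacher signs, independent of the data. With the supremum of the empty set equal to zero, put

$$W_j(t)=\mathbb E\sup\Big\{\Big|\frac1n\sum_{i=1}^n\sigma_ig(x_{ij})\Big|:\ g\in\mathcal H_j,\ \|g\|_K=1,\ \|g\|_2\le t\Big\}.$$

For any $A\ge2$ and $\tilde d\ge d$, the critical rate of [13] is

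$$\gamma_n=\inf\Big\{\gamma\ge\sqrt{A\log\tilde d/n}:\ W_j(t)\le\gamma t+\gamma^2\ \text{ for all }t\in(0,1]\text{ and all }j\Big\}. \tag{3.2}$$

We may suppose that $\tilde d^A\ge2$, since the probability statements below are otherwise empty.

The restricted set $\mathcal F_{S,\mu}$ of [13] consists of the feasible pairs that satisfy at least one of the inequalities

$$\begin{aligned}\sum_{j=1}^d\|f_j-f_j^*\|_K&\le4\sum_{j\in S}\|f_j-f_j^*\|_K,\\ \sum_{j=1}^d\|f_j-f_j^*\|_n&\le4\sum_{j\in S}\|f_j-f_j^*\|_n+C_3|\mu-\mu_\tau|,\end{aligned} \tag{3.3}$$

where $C_3>0$ is a universal constant. We set $\zeta_0=1280^2\max(1,C_3^{-2})$, a value that we have not tried to optimize.

### 3.1. The Slow Rate

The first result requires no condition on the dependence between the covariates.

**THEOREM 1.** *If $\zeta\ge\zeta_0$, then with probability at least $1-2\tilde d^{-A}$,*

$$\mathcal E(\hat\mu,\hat f)-\mathcal E(\mu_\tau,f^*)\le3s\sqrt\zeta\,\gamma_n.$$

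This recovers Theorem 1 of [13]. It is a by-product of the argument and is not used for the fast rate.

### 3.2. The Fast Rate

The following conditions are Assumptions 3 and 4 of [13].

**ASSUMPTION 1 (Self-calibration).** *There are $c_1>0$ and $q\in[1,2]$ such that, for all $(\mu,f)\in\mathcal F_{S,\mu}$,*

$$\mathcal E(\mu,f)-\mathcal E(\mu_\tau,f^*)\ge c_1\|\mu+f-\mu_\tau-f^*\|_q^2.$$

**ASSUMPTION 2 (Incoherence).** *The largest number $\beta_q(S)$ satisfying*

$$\beta_q(S)\Big(|\mu-\mu_\tau|+\sum_{j\in S}\|f_j-f_j^*\|_2\Big)\le\|\mu+f-\mu_\tau-f^*\|_q\quad\text{on }\mathcal F_{S,\mu}$$

*is positive.*

The set $\mathcal F_{S,\mu}$ involves empirical norms. We therefore read these assumptions as holding almost surely, and we allow $\beta_q(S)$ to depend on the sample.

**THEOREM 2.** *Let $\zeta\ge\zeta_0$, and suppose that Assumptions 1 and 2 hold. With probability at least $1-2\tilde d^{-A}$,*

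$$\mathcal E(\hat\mu,\hat f)-\mathcal E(\mu_\tau,f^*)\le2\Big(4s+\frac1{c_1\beta_q^2(S)}\Big)\zeta\gamma_n^2\le\frac{10\,\zeta}{c_1\beta_q^2(S)}\,s\gamma_n^2 \tag{3.4}$$

*and*

$$|\hat\mu-\mu_\tau|+\sum_{j=1}^d\|\hat f_j-f_j^*\|_2\le\frac32\Big(4s+\frac1{c_1\beta_q^2(S)}\Big)\sqrt\zeta\,\gamma_n\le\frac{8\sqrt\zeta}{c_1\beta_q^2(S)}\,s\gamma_n. \tag{3.5}$$

*Remark 1.* This contains Theorem 2 of [13], with its tuning and its displayed constants. That theorem takes

$$\zeta=\max\{2C_*c\,\eta(t_0),4\},\qquad \eta(t)=\max(1,\sqrt t,t/\sqrt n),$$

with $t_0=2\log(2\sqrt3/\log2)+(A+2)\log\tilde d$. Here $C_*$ and $c$ are unspecified constants from upper bounds and may be enlarged. We may thus take $c\ge1$ and $2C_*c\ge\zeta_0$, which gives $\zeta\ge\zeta_0$. The conclusion in [13] is that, with probability at least $1-3\tilde d^{-A}$, the excess risk is at most

$$\Big(16c\sqrt\zeta+\frac{64c^2\zeta}{c_1\beta_q^2(S)}\Big)s\gamma_n^2+156c_1^{-1}\frac{t_0}n,$$

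and $\sum_j\|\hat f_j-f_j^*\|_2$ is at most

$$32c^2\Big(1+\frac{4c\sqrt\zeta}{c_1\beta_q^2(S)}\Big)s\gamma_n+28cc_1^{-1/2}\big(3\sqrt2+14\sqrt3c_1^{-1/2}\big)s\sqrt{\frac{t_0}n}.$$

In each expression, the term containing $\beta_q(S)$ alone exceeds the corresponding bound in (3.4) or (3.5).

*Remark 2.* We do not use the spectral and sup-norm assumptions of [13], the centering of the spaces, or the conditions $\log d\le\sqrt n$ and $\log\tilde d\ge2\log\log n$. Moreover, $\zeta$ may be constant, whereas in [13] it grows at least like $\sqrt{\log\tilde d}$.

Eigenvalue decay serves only to evaluate $\gamma_n$. If the kernel eigenvalues are $O(\ell^{-1/\alpha})$ uniformly in $j$, with $0<\alpha<1$, it is known that $\gamma_n^2=O(A\log\tilde d/n+n^{-1/(1+\alpha)})$; see [15, 11]. For $\zeta=\zeta_0$ and $c_1\beta_q^2(S)$ at least of order $1/s$, (3.4) then gives the rate $sA\log\tilde d/n+sn^{-1/(1+\alpha)}$ with no further logarithm.

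## 4. Main Proofs

We begin with two elementary probabilistic lemmas and a reformulation of (3.2). Section 4.1 derives the deviation inequality from them, and Section 4.2 proves the theorems.

**LEMMA 1.** *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. symmetric vectors in a separable Hilbert space, with $\|\xi\|\le1$, and let $V=\sum_i\xi_i$. Suppose that $\mathbb E\|V\|\le b$ with $b\ge1/2$, and that $n\mathbb E\langle u,\xi\rangle^2\le v$ whenever $\|u\|\le1$. Then $\mathbb Ee^{\|V\|}\le e^{4b+v}$.*

PROOF. Put $a=2b\ge1$ and $T=\mathbb E\|V\|^2=n\mathbb E\|\xi\|^2$. By symmetry,

$$\mathbb E\|V\|^4=\mathbb E\Big(\sum_i\|\xi_i\|^2\Big)^2+4\sum_{i<k}\mathbb E\langle\xi_i,\xi_k\rangle^2\le T+3T^2.$$

If $T\ge1$, Hölder's inequality gives $T^3\le(\mathbb E\|V\|)^2\,\mathbb E\|V\|^4\le4b^2T^2$. Hence $T\le a^2$, and this also holds if $T<1$.

Let $F(w)=(a^2+\|w\|^2)^{1/2}$. Fix $w$ and put $u=w/F(w)$. Concavity of the square root gives

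$$F(w+\xi)-F(w)\le\langle u,\xi\rangle+\frac{\|\xi\|^2}{2a}.$$

Use the symmetry of $\xi$, the bound $\cosh t\le e^{t^2/2}$, and the bound $e^{t/2}\le1+t$ for $0\le t\le2$. These yield

$$\mathbb Ee^{F(w+\xi)-F(w)}\le\mathbb E\exp\Big\{\frac12\Big(\langle u,\xi\rangle^2+\frac{\|\xi\|^2}a\Big)\Big\}\le1+\frac{v+T/a}n\le e^{(v+a)/n}.$$

Adding the summands one at a time, starting from $F(0)=a$, we obtain $\mathbb Ee^{\|V\|}\le\mathbb Ee^{F(V)}\le e^{2a+v}$. □

Up to constants, Lemma 1 is a known consequence of Talagrand's inequality [3]; see [8] for related martingale bounds. The moment comparison is Littlewood's classical argument for Khintchine's inequality. The induction follows the pattern of Pinelis [16], with $\cosh\|w\|$ replaced by $e^{F(w)}$, a familiar Lyapunov function for Langevin algorithms [6]. This choice divides the total variance $T$ by $a$, which is what avoids a logarithmic loss below.

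The next lemma is the exponential case of the Ledoux–Talagrand contraction principle [12, Section 4.2]. We include its short proof.

**LEMMA 2.** *Let $B\subset\mathbb R^n$ be bounded and nonempty, and let $\psi_1,\dots,\psi_n$ be 1-Lipschitz functions vanishing at zero. For every $\theta>0$,*

$$\mathbb E\sup_{t\in B}e^{\theta\sum_i\sigma_i\psi_i(t_i)}\le\mathbb E\sup_{t\in B}e^{\theta\sum_i\sigma_it_i}.$$

PROOF. By rescaling, take $\theta=1$. Replace the functions $\psi_i$ by the identity one at a time, conditioning on the other signs. It suffices to show, for $\psi=\psi_i$, $a,b>0$ and $u,v\in\mathbb R$, that

$$ae^{\psi(u)}+be^{-\psi(v)}\le\max(ae^u,be^v)+\max(ae^{-u},be^{-v}).$$

Call the terms on the left $p_1,p_2$ and those on the right $q_1,q_2$. Both $p_1$ and $p_2$ are at most $M=\max(ae^{|u|},be^{|v|})=\max(q_1,q_2)$. Also, $p_1p_2\le abe^{|u-v|}\le q_1q_2$. Since $(M-p_1)(M-p_2)\ge0$,

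$$p_1+p_2\le M+p_1p_2/M\le M+q_1q_2/M=q_1+q_2.\qquad\square$$

From now on, write $\gamma=\gamma_n$. Definition (3.2) refers to the unit sphere of $\mathcal H_j$, and we need it for the unit ball.

**LEMMA 3.** *For each $j$,*

$$\mathbb E\sup\Big\{\Big|\frac1n\sum_i\sigma_ig(x_{ij})\Big|:\ g\in\mathcal H_j,\ \|g\|_K\le1,\ \|g\|_2\le\gamma\Big\}\le4\gamma^2.$$

PROOF. The bound $W_j(t)\le\gamma t+\gamma^2$ holds for all $t>0$, because $W_j$ is constant on $[1,\infty)$. Let $t_*=\max(\gamma,\inf_{\|g\|_K=1}\|g\|_2)$. For $t>t_*$, choose $g_0$ with $\|g_0\|_K=1$ and $\|g_0\|_2\le t$.

For $g$ as in the supremum, the function $g'=t_*g/\gamma$ satisfies $\|g'\|_2\le t_*$ and $\|g'\|_K\le1$. The latter is clear if $t_*=\gamma$, and otherwise follows from $t_*\|g'\|_K\le\|g'\|_2$. Thus $g'$ is a convex combination of two points of the unit sphere of the form $g'+ag_0$ with $|a|\le2$. Both have $L^2$ norm at most $3t$. The expectation is therefore at most $(\gamma/t_*)(3\gamma t+\gamma^2)$. Let $t\downarrow t_*$ and use $t_*\ge\gamma$. □

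### 4.1. A Uniform Deviation Inequality for Lipschitz Transforms

For $g\in\mathcal H_j$, put

$$\|g\|_\lambda=\|g\|_2+\lambda\|g\|_K,\qquad \|g\|_{\lambda,n}=\|g\|_n+\lambda\|g\|_K.$$

The penalty in (3.1) is $\lambda\sum_j\|f_j\|_{\lambda,n}$. For $h=(h_0,\dots,h_d)\in\mathbb R\times\mathcal H_1\times\dots\times\mathcal H_d$, define

$$h(x)=h_0+\sum_{j=1}^dh_j(x_j),\qquad N(h)=|h_0|+\sum_{j=1}^d\|h_j\|_\lambda.$$

**PROPOSITION 1.** *Let $\psi(z,t)$ be measurable and 1-Lipschitz in $t$, with $\psi(z,0)=0$. Suppose that $\lambda\ge\gamma$, and fix $r>0$. With probability at least $1-\tilde d^{-A}$,*

$$\sup_{N(h)\le r}\big|(\mathbb P_n-\mathbb P)\psi(z,h(x))\big|\le40\gamma r.$$

PROOF. Let $m=n\gamma^2$, so that $e^m\ge\tilde d^A\ge\max(2,d^2)$. Give $\mathcal H_j$ the equivalent Hilbert norm

$$\|g\|^2=\|g\|_K^2+\gamma^{-2}\|g\|_2^2.$$

Since $|g(t)|\le\|g\|$, we can write $g(t)=\langle g,\phi_j(t)\rangle$ with $\|\phi_j(t)\|\le1$. Set $V_j=\sum_i\sigma_i\phi_j(x_{ij})$.

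If $\|g\|\le1$, then $\|g\|_K\le1$ and $\|g\|_2\le\gamma$. Hence $n\mathbb E\langle g,\phi_j(x_{1j})\rangle^2\le m$, and Lemma 3 gives $\mathbb E\|V_j\|\le4m$. By Lemma 1,

$$\mathbb Ee^{\|V_j\|}\le e^{17m},\qquad j=1,\dots,d.$$

For the intercept, the scalar $V_0=\gamma\sum_i\sigma_i$ satisfies $\mathbb Ee^{|V_0|}\le2e^{m/2}\le e^{3m/2}$. Since $\gamma\|h_j\|\le\|h_j\|_\lambda$,

$$\gamma\sum_i\sigma_ih(x_i)=h_0V_0+\gamma\sum_{j=1}^d\langle h_j,V_j\rangle\le N(h)\max_{0\le j\le d}\|V_j\|. \tag{4.1}$$

Write $G_h(z)=\psi(z,h(x))$, $Z=\sup_h(\mathbb P_n-\mathbb P)G_h$ and $\theta=\gamma/r$, with all suprema taken over $N(h)\le r$. Let $(z_i')$ be an independent copy of the sample. Then

$$\begin{aligned}\mathbb Ee^{\theta nZ/2}&\le\mathbb E\sup_h\exp\Big\{\frac\theta2\sum_i\sigma_i\big(G_h(z_i)-G_h(z_i')\big)\Big\}&&\text{(Jensen and symmetry)}\\ &\le\mathbb E\sup_h\exp\Big\{\theta\sum_i\sigma_iG_h(z_i)\Big\}&&\text{(Cauchy–Schwarz)}\\ &\le\mathbb E\sup_h\exp\Big\{\theta\sum_i\sigma_ih(x_i)\Big\}&&\text{(Lemma 2, given the data)}\\ &\le de^{17m}+e^{3m/2}&&\text{(by (4.1)).}\end{aligned}$$

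By Markov's inequality, together with $d\le e^{m/2}$ and $e^m\ge2$,

$$\mathbb P(Z>40\gamma r)\le e^{-20m}\big(de^{17m}+e^{3m/2}\big)\le\big(2^{-3/2}+2^{-35/2}\big)e^{-m}\le\tfrac12\tilde d^{-A}.$$

The same bound for $-\psi$ completes the proof. □

### 4.2. Proofs of the Oracle Inequalities

Represent a pair $(\mu,f)$ by its increment $h=(\mu-\mu_\tau,f_1-f_1^*,\dots,f_d-f_d^*)$, and let $\hat h$ be the increment of the estimator. Put

$$D(h)=\mathcal E(\mu,f)-\mathcal E(\mu_\tau,f^*),\qquad D_n(h)=\mathcal E_n(\mu,f)-\mathcal E_n(\mu_\tau,f^*).$$

We have $D\ge0$. Indeed, $\rho_\tau(\epsilon-t)-\rho_\tau(\epsilon)\ge-t(\tau-I_{\{\epsilon\le0\}})$, and the right side has conditional mean zero by (2.1).

Let $\omega=1280/\sqrt\zeta$. Then $\omega\le\min(1,C_3)$ and $40\gamma=\omega\lambda/32$. We apply Proposition 1 twice, obtaining two events of probability at least $1-\tilde d^{-A}$ each.

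First take $\psi(z,t)=\min(t^2,1)/2$ and radius $\lambda$, and call the resulting event $\Omega_0$. If $g\in\mathcal H_j$ and $\|g\|_\lambda=\lambda$, then $\|g\|_\infty\le1$. On $\Omega_0$ we therefore have

$$(\|g\|_n-\|g\|_2)^2\le\big|\|g\|_n^2-\|g\|_2^2\big|\le\lambda^2/16.$$

By homogeneity, on $\Omega_0$,

$$\tfrac34\|g\|_\lambda\le\|g\|_{\lambda,n}\le\tfrac54\|g\|_\lambda\qquad\text{for all }j\text{ and all }g\in\mathcal H_j. \tag{4.2}$$

Next take $\psi(z,t)=\rho_\tau(\epsilon-t)-\rho_\tau(\epsilon)$, where $\epsilon=y-\mu_\tau-f^*(x)$, and a nonrandom radius $r$ to be chosen. On the resulting event $\Omega(r)$,

$$D(h)\le D_n(h)+\omega\lambda r/32\qquad\text{whenever }N(h)\le r. \tag{4.3}$$

For $J\subseteq\{1,\dots,d\}$, write $N_J(h)=\sum_{j\in J}\|h_j\|_\lambda$. Every $h$ on the segment from $0$ to $\hat h$ is feasible, and by convexity its objective value is at most $\mathcal L(\mu_\tau,f^*)$. For such $h$, the triangle inequality and (4.2) give the basic inequality

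$$\frac{D_n(h)}\lambda\le\sum_{j\in S}\|h_j\|_{\lambda,n}-\sum_{j\in S^c}\|h_j\|_{\lambda,n}\le\frac54N_S(h)-\frac34N_{S^c}(h)\qquad\text{on }\Omega_0. \tag{4.4}$$

Finally, define $U(h)=|h_0|+\sum_{j\in S}\|h_j\|_2$ and the nonrandom set

$$\mathcal C=\{h\text{ feasible}:\ 23N_{S^c}(h)\le41N_S(h)+\omega|h_0|\}.$$

**LEMMA 4.** *On $\Omega_0\cap\Omega(r)$, if $N(\hat h)>r$, then $h=r\hat h/N(\hat h)$ belongs to $\mathcal C$ and satisfies*

$$\frac{23}{32}\,r\le4s\lambda+2U(h)-\frac{D(h)}\lambda. \tag{4.5}$$

PROOF. Here $r=|h_0|+N_S(h)+N_{S^c}(h)$. Since $\omega\le1$, (4.3) and (4.4) give

$$0\le32D(h)/\lambda\le41N_S(h)-23N_{S^c}(h)+\omega|h_0|.$$

Thus $h\in\mathcal C$. The right side is at most $64(N_S(h)+|h_0|)-23r$. Feasibility gives $\|h_j\|_K\le2$, so $N_S(h)+|h_0|\le U(h)+2s\lambda$, and (4.5) follows. □

**Proof of Theorem 2.** On $\Omega_0$, inequality (4.2) shows that every $h\in\mathcal C$ satisfies

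$$\sum_{j\in S^c}\|h_j\|_{\lambda,n}\le3\sum_{j\in S}\|h_j\|_{\lambda,n}+C_3|h_0|,$$

because $\frac54\cdot\frac{41}{23}\cdot\frac43<3$ and $\omega\le C_3$. After rearrangement, this is $\lambda$ times the first inequality in (3.3) plus the second. At least one of those two must therefore hold, so $h$ is the increment of a pair in $\mathcal F_{S,\mu}$. Assumptions 1 and 2 now give

$$\kappa:=\inf_{h\in\mathcal C,\ U(h)>0}\frac{D(h)}{U(h)^2}\ \ge\ c_1\beta_q^2(S)\qquad\text{on }\Omega_0. \tag{4.6}$$

The number $\kappa$ is nonrandom, and it is positive because $\Omega_0$ has positive probability. Also $\kappa\le1$, since one of the increments $(\pm1,0,\dots,0)$ lies in $\mathcal C$ and the loss is 1-Lipschitz.

Choose

$$r=\tfrac32(4s+1/\kappa)\lambda,$$

and work on $\Omega_0\cap\Omega(r)$, which has probability at least $1-2\tilde d^{-A}$. If $N(\hat h)>r$, Lemma 4 yields

$$\frac{23}{32}\,r\le4s\lambda+2U(h)-\frac{\kappa U(h)^2}\lambda\le4s\lambda+\frac\lambda\kappa=\frac23\,r,$$

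which is impossible. Hence $N(\hat h)\le r$, and (4.3) and (4.4) apply to $\hat h$ itself:

$$D(\hat h)\le\Big(\frac54+\frac1{32}\Big)\lambda r\le\frac43\lambda r=2(4s+1/\kappa)\lambda^2.$$

By (4.6), these bounds on $D(\hat h)$ and $N(\hat h)$ give the first inequalities in (3.4) and (3.5). The second inequalities follow from $s\ge1$ and $c_1\beta_q^2(S)\le\kappa\le1$. □

**Proof of Theorem 1.** Suppose first that $\lambda\le1$. Take $r=32s$ and work on $\Omega_0\cap\Omega(r)$. Feasible increments satisfy $U(h)\le2+2s\le4s$, so (4.5) would give $23s\le12s$. Hence $N(\hat h)\le r$. By (4.3) and the minimizing property of the estimator,

$$D(\hat h)\le D_n(\hat h)+s\lambda\le\lambda\sum_{j\in S}\|f_j^*\|_{\lambda,n}+s\lambda\le3s\lambda.$$

If $\lambda>1$, the Lipschitz property gives $\mathcal L(\hat\mu,0)\le\mathcal L(\hat\mu,\hat f)-\lambda^2\sum_j\|\hat f_j\|_K$. Thus $\hat f=0$, and $D(\hat h)\le2+s\le3s\lambda$. □
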